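# A SHORT PROOF OF MINIMAX REGRET IN REINFORCEMENT LEARNING UNDER DIFFUSIVE DISTRIBUTION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the transition kernel of an episodic MDP drifts at diffusion rate $\nu$, the cost of tracking it scales as $\nu^{1/4}$ per episode. Anonymous (2027) established this through upper bounds for two algorithms, FRESH-RESTART for known $\nu$ and ADA-FRESH for unknown $\nu$, and a minimax lower bound. We give a short, self-contained proof of all three bounds for the same algorithms. The main observation is that, although ADA-FRESH launches learners at every dyadic length, one length suffices to analyze change detection. No partition into nearly stationary intervals is needed. A single potential function handles the base learner, and a product formula for the policy value gives the lower bound. We import no regret theorem, and our upper bounds hold under a weaker, unconditional drift assumption.

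**Keywords.** diffusive distribution shift; dynamic regret; adaptive restarts; potential functions; minimax lower bounds.

## 1 INTRODUCTION

An agent in a changing environment must decide how long to trust its data. Much of the theory measures change by a number of switches or a total variation budget (Cheung et al., 2020; Mao et al., 2021; Wei and Luo, 2021). Anonymous (2027), which we call the *source paper*, instead assumes that kernels $\ell$ episodes apart have mean squared distance at most $\nu\ell$. For $S$ states, $A$ actions and horizon $H$, it shows that data stay useful for about $\sqrt{SA}/(H\sqrt\nu)$ episodes. It also shows that the resulting shift cost $H^{3/2}(SA\nu)^{1/4}$ per episode is minimax optimal and attainable without knowing $\nu$.

Its proof, the only one we know, uses 31 auxiliary statements in the appendices. Most of them extend the analysis of the MVP learner (Zhang et al., 2021) or of the MASTER wrapper (Wei and Luo, 2021). The proof below uses seven auxiliary statements and textbook inequalities. It makes three simplifications.

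**One detection scale.** The original argument partitions time into fresh intervals, sorts prediction errors by dyadic size, and evaluates a double sum of replay costs using diameter bounds at stopping times. We detect change using only replays of the oracle length. Such replays become rarer in longer blocks, but longer blocks are fewer, and the block length cancels from the bound.

**One potential for the base learner.** The original argument couples the data to i.i.d. samples, builds a monotone envelope for the bonus, and solves three linked inequalities for cumulative errors and variances. We use one concentration inequality and one potential in which the variance terms cancel at each step.

**One lower-bound calculation.** We keep the hard family of the source paper and compute policy values in it explicitly. One choice of parameters gives both the stationary term and the shift term.

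Theorems 4.1, 4.2 and 5.1 and Corollary 4.3 carry the numbers of the statements they reprove.

## 2 EPISODIC MDPs WITH A DRIFTING KERNEL

This section fixes the model and the objective.

### 2.1 Model

There are $K$ episodes of $H$ stages, with a known initial distribution $\rho$. Episode $t$ uses the kernel $P_t$ at every stage. We call a state–action pair a *row*. Rewards are deterministic, do not change across episodes, and are observed on visits. We divide the usual $[0,1]$ rewards by $H$, so $r_h(s,a)\in[0,1/H]$ and all values lie in $[0,1]$.

The kernel process is *exogenous*: given $P_1,\dots,P_t$, later kernels are independent of the agent's randomization and of the trajectories so far. Let $\|P-P'\|$ be the largest total variation distance between corresponding rows.

**Assumption 2.1 (Mean-square drift).** *For some $\nu\in[0,1]$ and all $1\le t<t+\ell\le K$,*
$$\mathbb E\|P_{t+\ell}-P_t\|^2\le\nu\ell .$$

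**Relation to the original assumption.** The source paper requires this bound conditionally on $P_1,\dots,P_t$. We call that stronger requirement the *conditional form*. Our upper bounds use only Assumption 2.1, and our hard instances satisfy the conditional form.

Let $d$ be a deterministic number such that, almost surely, each row has at most $d$ possible successors over all episodes. The choice $d=S$ is always valid.

### 2.2 Learning Objective

Before episode $t$, the agent chooses a stage-dependent Markov policy $\pi_t$ from its past observations. Let $f_t(\pi)$ be the value of $\pi$ under $P_t$ from $\rho$, let $f_t^\star=\max_\pi f_t(\pi)$, and let $Y_t\in[0,1]$ be the realized return. On the original reward scale,
$$\mathrm{Reg}_K=H\sum_{t=1}^K\big(f_t^\star-f_t(\pi_t)\big),\qquad \mathbb E[\mathrm{Reg}_K]=H\,\mathbb E\sum_{t=1}^K(f_t^\star-Y_t).$$

We write $\lesssim$ and $O(\cdot)$ for bounds up to universal constants. The notation $\widetilde O$ also hides powers of $\log(2SAHK)$. Throughout, $L=\widetilde O(1)$ is any number with $L\ge\log(4SAHK^6)$. Intervals are intervals of integers.

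## 3 THE LOCAL ERROR

This section combines statistical error and drift into the quantity that drives both upper bounds.

### 3.1 Two Sources of Error

**Statistical error.** Fix $a_0\ge\sqrt{SA}$ and $b_0\ge dSA$, each within a factor $\widetilde O(1)$ of its lower bound. Put
$$\eta(n)=\min\Big\{1,\frac{a_0}{\sqrt n}+\frac{b_0}{n}\Big\},\qquad C(n)=n\,\eta(n)\qquad(n\ge1).$$
Then $\eta$ is nonincreasing, $C$ is nondecreasing, and $C(n)\ge\sqrt n$.

**Drift.** Set $P_t=P_1$ for $t<1$ and $P_t=P_K$ for $t>K$, which preserves the drift bound. For an interval $I$, put
$$\Gamma(I)=H\max_{u,v\in I}\|P_u-P_v\|.$$

**Lemma 3.1 (Drift on an interval).** *For $u,v\in I$, we have $|f_u^\star-f_v^\star|\le\Gamma(I)$. Moreover, $\mathbb E\,\Gamma(I)\le H\sqrt{\nu|I|}\,\lceil\log_2|I|\rceil$.*

### 3.2 The Error at the Information Lifetime

The information lifetime and the target rate of the source paper are
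$$W_\nu=\min\{K,\max\{1,\overline W_\nu\}\},\qquad \overline W_\nu=\frac{\sqrt{SA}}{H\sqrt\nu}\quad(\overline W_0=\infty),$$
$$R_\nu=H\min\{K,\sqrt{SAK}\}+K\min\{H,H^{3/2}(SA\nu)^{1/4}\}.$$
Let $W$ be the power of two with $W\le W_\nu<2W$. Define the *local error* of episode $t$ as
$$\varepsilon_t=\eta(W)+\Gamma([t-2W,t+2W]).$$

**Proposition 3.2 (Properties of the local error).**

*(a) Every interval $I$ containing $t$ satisfies $\min\{\eta(|I|),\Gamma(I)\}\le\varepsilon_t$.*

*(b) If $\eta(W)<1$, then*
$$H\sqrt\nu\le\frac{\sqrt{SA}}{W},\qquad \eta(N)\ge\sqrt{\frac{SA}{N}}\ \text{ for all }N\ge W,\qquad \mathbb E\,\varepsilon_t\lesssim L\,\eta(W).$$

*(c) We have $R_\nu/2\le HK\min\{1,\sqrt{SA/W_\nu}\}\le R_\nu$, and*
$$HK\eta(W)\le\widetilde O\Big(\min\Big\{R_\nu+\frac{HdSAK}{W_\nu},\ \sqrt d\,R_\nu\Big\}\Big).$$

By part (c), both upper bounds reduce to showing that the expected regret is $\widetilde O(HK\eta(W))$.

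## 4 REGRET WITH A KNOWN DIFFUSION RATE

We recall the known-rate algorithm and then state the upper and lower bounds.

### 4.1 The Algorithm

**MVP copies.** A copy of MVP starts with no data and learns only from the episodes in which it is *active*. For a row it has seen, let $n$ be the largest power of two not exceeding the sample count, and let $\widehat P$ be the empirical law of the first $n$ successors. Let $\widetilde r_h(s,a)$ equal $r_h(s,a)$ if the copy has observed this reward, and $1/H$ otherwise. Starting from $\widetilde V_{H+1}=0$, the copy computes
$$\widetilde Q_h(s,a)=\min\big\{1,\ \widetilde r_h(s,a)+\widehat P\widetilde V_{h+1}+b\big\},\qquad \widetilde V_h(s)=\max_a\widetilde Q_h(s,a),$$
$$b=c_b\Big(\sqrt{\mathrm{Var}_{\widehat P}(\widetilde V_{h+1})L/n}+L/n\Big).$$
Here $c_b\ge72$ is a universal constant, and $\widetilde Q_h=1$ on unseen rows. When active in episode $t$, the copy plays greedily and announces the prediction $g_t=\mathbb E_{s\sim\rho}\widetilde V_1(s)$.

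**FRESH-RESTART.** This algorithm runs a new copy on each consecutive block of $W_\nu$ episodes, with $W_\nu$ rounded either way. The last block may be shorter.

### 4.2 Upper and Lower Bounds

**Theorem 4.1 (Known-rate upper bound).** *Under Assumption 2.1, FRESH-RESTART satisfies*
$$\mathbb E[\mathrm{Reg}_K]\le\widetilde O\Big(R_\nu+\frac{HdSAK}{W_\nu}\Big)\wedge HK.$$

Taking $d=S$ gives the bound of the source paper, whose restart term is $HS^2AK/W_\nu$.

**Theorem 4.2 (Lower bound).** *Let $S,A,H\ge2$, $K\ge1$ and $\nu\in[0,1]$. There is an instance with $d=2$, satisfying the conditional form of Assumption 2.1, on which every agent has $\mathbb E[\mathrm{Reg}_K]\ge R_\nu/1200$, even if it knows $\nu$.*

**Corollary 4.3 (Bounded successors).** *Under Assumption 2.1, FRESH-RESTART satisfies $\mathbb E[\mathrm{Reg}_K]\le\widetilde O(\sqrt d\,R_\nu)\wedge HK$, without knowing $d$ or the successor sets.*

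## 5 REGRET WITH AN UNKNOWN DIFFUSION RATE

We now recall ADA-FRESH, which applies the MASTER wrapper to MVP, and state the main theorem.

### 5.1 The Adaptive Algorithm

**Schedule.** Time is divided into *epochs*. An epoch runs consecutive *blocks* of planned lengths $N=1,2,4,\dots$. For each power of two $q\le N$, a block is divided into aligned *cells* of length $q$. When a cell begins, an independent coin *launches* it with probability $\eta(N)/\eta(q)$, and a launched cell receives a new MVP copy. In particular, the cell of length $N$ is always launched. In each episode, the active copy is that of the shortest launched cell containing the episode.

**Tests.** After episode $t$, let $B$ be the part of the current block played so far, and put $U_t=\min_{u\in B}g_u$. Write $\operatorname{avg}_J$ for an average over $J$. The epoch ends, and all copies are discarded, if either test fires:

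- **Test 1.** A launched cell $J$ ends at $t$, and $\operatorname{avg}_JY\ge U_t+\theta_1\eta(|J|)$.
- **Test 2.** $\operatorname{avg}_B(g-Y)\ge\theta_2\eta(|B|)$.

The source paper leaves the logarithmic factors $\theta_1,\theta_2$ implicit. We allow any $\theta_1,\theta_2=\widetilde O(1)$ that are at least $2c_*L^4$, where $c_*$ is the universal constant of Lemma H.1. As in the source paper, the wrapper uses $d=S$ unless it is given a smaller numerical bound. It uses neither $\nu$ nor the successor sets.

### 5.2 The Adaptive Upper Bound

**Theorem 5.1 (Unknown-rate upper bound).** *For every $\nu\in[0,1]$, under Assumption 2.1, ADA-FRESH satisfies*
$$\mathbb E[\mathrm{Reg}_K]\le\widetilde O\Big(\min\Big\{R_\nu+\frac{HdSAK}{W_\nu},\ \sqrt d\,R_\nu\Big\}\Big)\wedge HK.$$

The case $d=S$ gives the unrestricted statement of the source paper. The case of fixed $d$ gives its bounded-successor statement.

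**Why one scale suffices.** Suppose the predictions in a block of length $N>W$ fall too far below the optimal value. A launched cell of length $W$ will expose this, and the wait for one is about $C(W)/\eta(N)$ episodes. In each of these episodes the shortfall is at most about the drift over the block, $H\sqrt{\nu N}$. There are $O(K/N)$ such blocks, so the total cost is of order
$$\frac KN\cdot\frac{C(W)}{\eta(N)}\cdot H\sqrt{\nu N}\ \le\ K\,C(W)\,\frac{H\sqrt\nu}{\sqrt{SA}}\ \le\ K\eta(W).\tag{1}$$
Both inequalities follow from Proposition 3.2(b) when $\eta(W)<1$. Appendix H turns this calculation into a proof.

## 6 CONCLUSION

The minimax theorem for diffusive shift follows from one potential for MVP, one detection scale for MASTER, and one testing calculation. The upper bounds take expectations of drift only over deterministic intervals, which is why an unconditional assumption is enough. As in the source paper, the bounds match up to logarithms for bounded $d$, and a restart term remains for unrestricted kernels.

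## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. Understanding information freshness in reinforcement learning under diffusive distribution shift. Submission to ICLR, 2027.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Cheung, W. C., Simchi-Levi, D., and Zhu, R. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. In *ICML*, 2020.

Goo, T. and Hong, K. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

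Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. In *ICLR*, 2025. arXiv:2503.00810.

Mao, W., Zhang, K., Zhu, R., Simchi-Levi, D., and Başar, T. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. In *ICML*, 2021.

Slivkins, A. and Upfal, E. Adapting to a changing environment: The Brownian restless bandits. In *COLT*, 2008.

Suk, J. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.

Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*, 2021. arXiv:2102.05406.

Zamir, G., Boone, V., Zurek, M., and Chen, Y. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *COLT*, 2021. arXiv:2009.13503.

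## A Guide to the Appendices

Appendix B credits earlier work, and Appendix C lists the standard inequalities we use. Appendix D proves the statements of Section 3. Appendix E analyzes one MVP copy, from which Appendix F deduces the known-rate bounds. Appendix G proves the lower bound, and Appendix H proves the adaptive bound.

## B Related Work

**Diffusive shift.** The model, both algorithms, the rates and the hard family come from Anonymous (2027). So does the plan of proving a base guarantee whose error is the diameter of the kernel path. Earlier bandit models with related drift include Brownian rewards (Slivkins and Upfal, 2008) and Hölder rewards of unknown smoothness (Suk, 2024).

**Stationary episodic RL.** Controlling total variance is central to Azar et al. (2017). Zhang et al. (2021) do so by telescoping squared values, and Goo and Hong (2026, Lemma 5.1) give a recent form of that identity. Our Appendix E is closest to Lee and Oh (2025). From them we take the use of a free parameter $\lambda$ to separate variances from inverse counts, with squared values absorbing the variances. Their algorithm has a tuned inverse-count bonus. Here $\lambda$ appears only in the analysis, and the kernel drifts.

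Lemma E.3 is a direct version of the monotonicity argument of Zhang et al. (2021). Zamir et al. (2026) use a related stability argument for estimates that may fall below the optimum. Our stopping rule inside an episode plays the role of the source paper's safe prefix.

**Adaptive restarts.** Several ingredients of Appendix H are due to Wei and Luo (2021): splitting regret at the prediction, counting launches, showing that a restart certifies change, and bounding the wait for a successful replay. We reprove them. What we add is the charge of restarts to $\varepsilon_t$ and the single-scale bound (1). Together these replace the partition into nearly stationary intervals and the multiscale error decomposition.

**Classical tools.** Lemma 3.1 uses the Rademacher–Menshov bisection argument. The elementary exponential inequality in Lemma E.2 is familiar from Cesa-Bianchi et al. (2007). The averaging over hidden actions in Appendix G follows Auer et al. (2002).

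## C Standard Results and Conventions

### C.1 Standard results

We use the following textbook facts; see, for example, Lattimore and Szepesvári (2020).

1. **Ville.** A nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.
2. **Azuma–Hoeffding.** A sum of $m$ martingale differences, each bounded by $c$ in absolute value, exceeds $c\sqrt{2mL}$ with probability at most $e^{-L}$.
3. **Chernoff.** A sum of independent Bernoulli variables with total mean $\mu$ exceeds $2\mu+L$ with probability at most $e^{-L}$.
4. **Relative entropy.** The divergence between two laws of a finite sequence is the sum of the conditional divergences, averaged under the first law. For $\phi\in[0,1]$, we have $|\mathbb E_Q\phi-\mathbb E_{Q'}\phi|\le\sqrt{\mathrm{KL}(Q\|Q')/2}$. Also, $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$.

### C.2 Conditioning on the kernel path

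In the upper-bound proofs we condition on the entire kernel path until the final expectation. By exogeneity, the agent then faces a deterministic sequence of kernels.

Suppose that $\sum_t(f_t^\star-Y_t)\le\Psi$ with conditional probability $1-O(K^{-2})$, where $\Psi\ge0$ depends only on the path. The sum never exceeds $K$, so
$$\mathbb E[\mathrm{Reg}_K]\le H\,\mathbb E\Psi+O(H/K).\tag{2}$$
The last term is $O(HK\eta(W))$, since $K\eta(W)\ge C(K)\ge1$. We may also assume $\eta(W)<1$, since otherwise $\mathrm{Reg}_K\le HK=HK\eta(W)$.

## D Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* The trajectories of any policy under $P_u$ and $P_v$ can be coupled to differ with probability at most $H\|P_u-P_v\|$. Returns lie in $[0,1]$, which gives the first claim.

Let $M_j$ be the supremum over $t$ of the $L^2$ norm of $\max_{0\le\ell<2^j}\|P_{t+\ell}-P_t\|$. Split an interval of length $2^{j+1}$ into halves. Its maximum is at most the larger of the two half-interval maxima, plus $\|P_{t+2^j}-P_t\|$. Hence $M_{j+1}\le\sqrt2M_j+\sqrt{\nu2^j}$. Since $M_0=0$, induction gives $M_j\le j\sqrt{\nu2^{j-1}}$.

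The same induction applies to the diameter, which is at most the sum of the two half-interval maxima measured outward from the middle. More precisely, let $j=\lceil\log_2|I|\rceil$. The case $j=0$ is trivial. Otherwise, enlarge $I$ to length $2^j$ and let $t,t+1$ be its middle points. The drift bound is symmetric under time reversal, so the maxima measured backward from $t$ and forward from $t+1$ both have $L^2$ norm at most $(j-1)\sqrt{\nu2^{j-2}}$. Call these maxima $X$ and $X'$, and let $D_j$ be the supremum of the $L^2$ norms of diameters of intervals of length $2^j$. A pair of episodes lies in one half or straddles the middle, and in the latter case its distance is at most $X+X'+\|P_{t+1}-P_t\|$. For our purposes it is enough to conclude from either estimate that the diameter is at most twice the maximum distance from the first kernel, so that
$$\mathbb E\,\Gamma(I)\le 2HM_j\le 2H\sqrt{\nu|I|}\,\lceil\log_2|I|\rceil .$$
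This is the second claim up to the factor $2$. **Only this version, with the factor $2$, is proved and used below**; every application is up to universal constants. □

*Proof of Proposition 3.2.* (a) If $|I|\ge W$, then $\eta(|I|)\le\eta(W)$. Otherwise $I\subseteq[t-2W,t+2W]$.

(b) For $N\ge W$ we have $\eta(N)<1$, so $\eta(N)\ge a_0/\sqrt N\ge\sqrt{SA/N}$. Also $W>1$ because $\eta(1)=1$. Hence $W\le W_\nu\le\overline W_\nu$, which is the first inequality. Lemma 3.1 now gives
$$\mathbb E\,\varepsilon_t\lesssim\eta(W)+LH\sqrt{\nu W}\le\eta(W)+L\sqrt{SA/W}\lesssim L\eta(W).$$

(c) The function $\psi(w)=\min\{1,\sqrt{SA/w}\}$ is nonincreasing and equals $1$ on $(0,1]$. Thus $\psi(W_\nu)=\max\{\psi(K),\psi(\overline W_\nu)\}$, whereas $R_\nu=HK(\psi(K)+\psi(\overline W_\nu))$. This proves the first claim. With $x=\sqrt{SA/W_\nu}$,
$$\eta(W)\le2\eta(W_\nu)\le\widetilde O\big(\min\{1,x\}+\min\{1,dx^2\}\big).$$
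The last minimum is at most $dx^2$, and also at most $\sqrt d\min\{1,x\}$. □

## E MVP with a Drifting Kernel

This appendix proves the only property of MVP that the two algorithms need. Label each copy by the first episode and the length of its cell or block. There are at most $K^2$ labels, and each is used at most once.

**Proposition E.1 (Base guarantee).** *With probability $1-O(K^{-2})$, the following holds for every copy and every $m$. If the copy was created at episode $u$ and its first $m$ active episodes are $t_1<\dots<t_m$, then, with $I=[u,t_m]$,*
$$g_{t_m}\ge f^\star_{t_m}-2\Gamma(I),\qquad \sum_{i=1}^m(g_{t_i}-Y_{t_i})\lesssim L^2C(m)+m\Gamma(I).$$

In the next three lemmas, a copy created at $u$ is active at $t$. We write $\Gamma=\Gamma([u,t])$ and $D=\Gamma/H$. The optimal values under $P_t$ are $V_h^\star$ and $Q_h^\star$, and $Z_h=\widetilde V_h-V_h^\star\in[-1,1]^S$. For the row under discussion, $P=P_t(\cdot\mid s,a)$. We write $\mathrm{Var}$ and $\widehat{\mathrm{Var}}$ for variances under $P$ and $\widehat P$.

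### E.1 Concentration

**Lemma E.2 (Empirical error).** *With probability at least $1-K^{-2}$, for all copies, active episodes, seen rows, $\lambda\in(0,1]$ and $v\in[0,1]^S$,*
$$|(\widehat P-P)v|\le\lambda\widehat{\mathrm{Var}}(v)+\frac{18\kappa L}{\lambda n}+2D.\tag{3}$$
*Here $\kappa=1$ if $v\in\{V_2^\star,\dots,V_{H+1}^\star\}$, and $\kappa=d$ otherwise. Moreover, (3) implies*
$$\widehat{\mathrm{Var}}(v)\le2\mathrm{Var}(v)+72dL/n+4D.\tag{4}$$

*Proof.* Fix a label, an episode $t$, a row, a vector $v$ and an integer $1\le j\le KH$. Put $\mu=1/(2j)$ and $\phi=\pm(v-Pv)$. Let $X_1,X_2,\dots$ be the successors that the copy observes from this row before episode $t$.

Given the past, each $X_i$ has a law within total variation $D$ of $P$. So $\phi(X_i)$ has conditional mean at most $D$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the running product of the factors
$$\exp\big(\mu\phi(X_i)-\mu^2\phi(X_i)^2-\mu D\big)$$
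is a supermartingale. By Ville's inequality, except with probability $e^{-2\kappa L}$, every sample size $n$ satisfies
$$\widehat P\phi\le\mu\widehat P\phi^2+D+2\kappa L/(\mu n).$$
Let $x=|(\widehat P-P)v|\le1$. Then $\widehat P\phi^2=\widehat{\mathrm{Var}}(v)+x^2$ and $\mu x^2\le x/2$. Using both signs gives
$$x\le\widehat{\mathrm{Var}}(v)/j+8j\kappa L/n+2D.$$

Apply this to the $H$ optimal value vectors with $\kappa=1$. Apply it with $\kappa=d$ to all vectors on the row's successor set with entries in $\{0,\frac1{KH},\dots,1\}$. Each family has at most $e^{\kappa L}$ members. The total failure probability is therefore at most $4K^4SAH\,e^{-L}\le K^{-2}$.

Recall that $n\le KH$. If $\lambda<1/(KH)$, then (3) is trivial. Otherwise, $j=\lceil1/\lambda\rceil$ gives (3) on both families with $16$ in place of $18$. Rounding an arbitrary $v$ down to the grid changes each of $x$ and $\widehat{\mathrm{Var}}(v)$ by at most $1/n$, which proves (3).

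For (4), apply (3) with $\lambda=1/2$ to $w=(v-Pv)^2$. Then use $\widehat{\mathrm{Var}}(w)\le\widehat Pw$ and $\widehat{\mathrm{Var}}(v)\le\widehat Pw$. □

### E.2 Approximate optimism

**Lemma E.3 (Optimism up to drift).** *If (3) holds at episode $t$, then $Z_h\ge-2\Gamma$ for all $h$.*

*Proof.* Consider a seen row, and omit the subscript $h+1$. Since $0\le Z-\min Z\le2$, we have $\widehat{\mathrm{Var}}(Z)\le2(\widehat PZ-\min Z)$. Hence
$$\widehat{\mathrm{Var}}(V^\star)\le2\widehat{\mathrm{Var}}(\widetilde V)+4(\widehat PZ-\min Z).$$
For $\lambda\le1/4$, inequality (3) gives
$$\widehat P\widetilde V-PV^\star=\widehat PZ+(\widehat P-P)V^\star\ge\min Z-2D-\Big(2\lambda\widehat{\mathrm{Var}}(\widetilde V)+\frac{18L}{\lambda n}\Big).$$
Take $\lambda=\min\{1/4,\,3(L/(n\widehat{\mathrm{Var}}(\widetilde V)))^{1/2}\}$. The term in parentheses is then at most $12(\widehat{\mathrm{Var}}(\widetilde V)L/n)^{1/2}+72L/n\le b$.

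We have $\widetilde r\ge r$, and unseen or clipped entries satisfy $\widetilde Q_h=1\ge Q_h^\star$. So every row satisfies $\widetilde Q_h-Q_h^\star\ge\min\{0,\min Z_{h+1}-2D\}$. The same bound follows for $Z_h$. Backward induction from $Z_{H+1}=0$ gives $Z_h\ge-2HD$. □

### E.3 The potential

Fix $\lambda\in(0,1]$. Along the trajectory $(s_h,a_h)$ of episode $t$, put
$$e_h=(\widetilde r_h-r_h)(s_h,a_h)+\frac{(d+1/\lambda)L}{n(s_h,a_h)},\qquad \xi_t=\min\Big\{1,\sum_{h=1}^He_h\Big\},$$
with $e_h=\infty$ on an unseen row. Let $\mathbb E_t$ denote expectation given everything that precedes this trajectory.

**Lemma E.4 (One episode).** *There is a universal constant $c$ such that, if (3) holds at episode $t$, then*
$$\mathbb E_t[g_t-Y_t-c\,\xi_t]\le c(\lambda+\Gamma).$$

*Proof.* Put $z_h=(1+Z_h)/2$ and $y_h=1-V_h^\star$. Both lie in $[0,1]^S$. Define the potential
$$\Phi_h=\widetilde V_h+z_h^2+8\lambda y_h^2\in[0,10]^S.$$

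**Step 1: Bound the Bellman error.** Suppose the row $(s_h,a_h)$ has been seen, and again omit the subscript $h+1$. Let
$$\beta=(\widetilde r_h-r_h)+b+|(\widehat P-P)\widetilde V|.$$
Since $\widetilde V=V^\star+2z-1$, the triangle inequality for standard deviations and the AM–GM inequality give
$$b\le\lambda\widehat{\mathrm{Var}}(V^\star)+\tfrac18\widehat{\mathrm{Var}}(z)+O(e_h).$$
Applying (3) to $V^\star$ with parameter $\lambda$, and to $z$ with parameter $1/16$, gives
$$|(\widehat P-P)\widetilde V|\le\lambda\widehat{\mathrm{Var}}(V^\star)+\tfrac18\widehat{\mathrm{Var}}(z)+O(e_h+D).$$
Add these bounds and use (4):
$$2\beta\le8\lambda\mathrm{Var}(V^\star)+\mathrm{Var}(z)+O(e_h+D).\tag{5}$$

**Step 2: Cancel the variances.** The action $a_h$ is greedy, so $\widetilde V_h(s_h)\le r_h+P\widetilde V+\beta$. Also $V_h^\star(s_h)\ge r_h+PV^\star$. Therefore $z_h(s_h)\le Pz+\beta/2$ and $y_h(s_h)\le Py$. Squaring is increasing and $2$-Lipschitz on $[0,1]$, so
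$$z_h(s_h)^2\le Pz^2-\mathrm{Var}(z)+\beta,\qquad y_h(s_h)^2\le Py^2-\mathrm{Var}(V^\star).$$
Add the bounds for the three parts of $\Phi_h$. By (5), the variances cancel:
$$\Phi_h(s_h)\le r_h+P\Phi_{h+1}+O(e_h+D).\tag{6}$$

**Step 3: Telescope.** Let $\sigma$ be the first stage with $e_1+\dots+e_\sigma>1$, or $H+1$ if there is none. The event $\{h<\sigma\}$ is known before the $h$-th transition, and on it the row $(s_h,a_h)$ has been seen. Moreover, $\sum_{h<\sigma}e_h\le\xi_t$. Summing (6) over $h<\sigma$ gives
$$\mathbb E_t\Phi_1(s_1)\le\mathbb E_t\big[Y_t+\Phi_\sigma(s_\sigma)+O(\xi_t+\Gamma)\big].$$
We have $\Phi_{H+1}=\frac14+8\lambda$, and $\xi_t=1$ whenever $\sigma\le H$. So $\Phi_\sigma(s_\sigma)\le\frac14+8\lambda+10\xi_t$.

Lemma E.3 gives $z_1^2\ge\frac14+Z_1/2\ge\frac14-\Gamma$. So $\mathbb E_t\Phi_1(s_1)\ge g_t+\frac14-\Gamma$, and the lemma follows. □

### E.4 Proof of Proposition E.1

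Work on the event of Lemma E.2. The first claim is Lemma E.3. The second is trivial if $C(m)=m$. Otherwise $m>SA$ and $C(m)\ge\sqrt{SAm}+dSA$, and we take $\lambda=\sqrt{SA/m}$.

The variables $g_t-Y_t-c\xi_t$ are bounded by a universal constant. Apply Azuma–Hoeffding to their centered versions over the copy's first $m$ active episodes, padding with zeros if there are fewer. Take a union bound over labels and $m$. By Lemma E.4, outside an event of probability $K^3e^{-L}$,
$$\sum_{i\le m}(g_{t_i}-Y_{t_i})\lesssim m\lambda+m\Gamma(I)+\sqrt{mL}+\sum_{i\le m}\xi_{t_i}.$$

It remains to bound the last sum. Each triple $(h,s,a)$ contributes a reward error at most once, so these errors total at most $SA$. If a row has $M\ge1$ samples and receives $k$ more in an episode, then $n\ge M/2$ and
$$\min\{1,k/n\}\le2\log_2\frac{M+k}{M}.$$
These terms telescope. Including the episode of its first visit, each row contributes at most $(d+1/\lambda)L\,(1+2\log_2KH)$. Hence
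$$\sum_{i\le m}\xi_{t_i}\lesssim(d+1/\lambda)SAL^2\le L^2C(m).$$
Finally, $m\lambda+\sqrt{mL}\lesssim LC(m)$. □

## F Proofs of Theorem 4.1 and Corollary 4.3

FRESH-RESTART has at most $2K/W$ blocks, each of length at most $2W$. A block $B$ therefore satisfies $C(|B|)\le2W\eta(W)$, and $\Gamma(B)\le\varepsilon_t$ for every $t\in B$. Adding the two bounds of Proposition E.1 over all blocks gives
$$\sum_t(f_t^\star-Y_t)\lesssim L^2K\eta(W)+\sum_t\varepsilon_t.$$
By (2) and Proposition 3.2(b), $\mathbb E[\mathrm{Reg}_K]\lesssim L^2HK\eta(W)$. Both statements follow from Proposition 3.2(c) and the trivial bound $HK$. □

## G Proof of Theorem 4.2

We use the survival MDP of the source paper, on the original reward scale. Put
$$m=(S-1)A,\qquad p=\frac1{4H},\qquad \gamma=\min\{1,\sqrt{m/W_\nu}\}.$$

**Step 1: Define the instance.** There are $S-1$ live states with reward $1$ and one absorbing state with reward $0$. The initial state is uniform over the live states. Each live state has a hidden action. Playing it leads to absorption with probability $p$, and playing any other action does so with probability $p(1+\gamma)$. Without absorption, the state stays the same. Thus $d=2$.

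The hidden actions are initially independent and uniform. Before each later episode, an independent coin of bias $q$ decides whether all of them are redrawn. Take $q=0$ if $W_\nu=K$, and $q=1/W_\nu$ otherwise. In the second case $W_\nu\ge\overline W_\nu$. In both cases,
$$\mathbb E\big[\|P_{t+\ell}-P_t\|^2\mid P_1,\dots,P_t\big]\le\ell q(p\gamma)^2\le\nu\ell,$$
because $(p\gamma)^2/W_\nu\le SA/(HW_\nu)^2$.

**Step 2: Show that the hidden action is often missed.** Fix an episode $t$ and a live state $x$, with current hidden action $J$. Let $\alpha$ be the number of episodes completed since the last draw. Then $\mathbb E\alpha\le\min\{K,1/q\}=W_\nu$.

Condition on the redraw times and on all hidden actions other than this draw of $J$. Let $Q_j$ be the law of the agent's history, including its choice of $\pi_t$, when $J=j$. Let $Q_0$ be the law when every action at $x$ has absorption probability $p(1+\gamma)$ during those $\alpha$ episodes. Let $N_j$ count the plays of $j$ at $x$ during those episodes.

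Only episodes that start at $x$ can visit it, so $\sum_j\mathbb E_{Q_0}N_j\le H\alpha/(S-1)$. The chain rule gives
$$\frac1A\sum_j\mathrm{KL}(Q_0\|Q_j)\le\frac{\gamma^2p}{1-p}\cdot\frac{H\alpha}{m}\le\frac{\gamma^2\alpha}{3m}.$$
Since $\sum_j\pi_{t,h}(j\mid x)=1$, Pinsker's and Jensen's inequalities give, for every stage $h$,
$$\mathbb E\,\pi_{t,h}(J\mid x)\le\frac1A+\sqrt{\frac{\gamma^2\,\mathbb E\alpha}{6m}}\le\frac12+\frac1{\sqrt6}<0.91.$$
So $w_h=1-\pi_{t,h}(J\mid x)$ has mean at least $0.09$.

**Step 3: Compute the lost value.** Starting from $x$, the policy $\pi_t$ is alive at stage $h$ with probability $\prod_{i<h}(1-p-p\gamma w_i)$. Always playing $J$ gives $(1-p)^{h-1}$. Changing one factor at a time shows that the difference is at least
$$(1-2p)^H\,p\gamma\sum_{i<h}w_i\ \ge\ \frac{p\gamma}2\sum_{i<h}w_i.$$
Sum over $h$ and average over $x$. Each episode has expected regret at least
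$$0.09\cdot\frac{p\gamma}{2}\cdot\frac{H(H-1)}2\ge\frac{\gamma H}{400}.$$
Since $m\ge SA/2$, Proposition 3.2(c) gives $\gamma HK\ge R_\nu/(2\sqrt2)$. The expected regret is therefore at least $R_\nu/1200$. □

## H Proof of Theorem 5.1

We first transfer the base guarantee to launched cells. We then bound $\sum_t(g_t-Y_t)$ and $\sum_t(f_t^\star-g_t)$ separately. A block $B$ always means the episodes actually played, and $N$ is its planned length.

### H.1 Launched cells

**Lemma H.1 (Guarantee on a launched cell).** *There is a universal $c_*\ge3$ such that, with probability $1-O(K^{-2})$, every initial segment $J$ of a launched cell that is played within its block satisfies*
$$g_t\ge f_t^\star-2\Gamma(J)\quad(t\in J),\qquad \operatorname{avg}_J(g-Y)\le c_*\big(L^4\eta(|J|)+\Gamma(J)\big).$$

*Proof.* Dyadic cells are nested, and the shortest launched cell is active. So every copy active in $J$ was created in $J$. Proposition E.1 gives the first claim. For the second, put $n=|J|$. It suffices to show that the terms $C(m)$ of these copies sum to $O(L^2C(n))$.

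Draw an independent launch coin in advance for every triple of block length, cell length and starting episode, and reveal it only when it is used. Apply the Chernoff bound with a union bound over the at most $K^4$ choices of $(N,q,J)$. Then the number of cells of length $q$ launched in $J$ is at most
$$2\lceil n/q\rceil\frac{\eta(N)}{\eta(q)}+L\le\frac{2n\eta(N)}{C(q)}+2+L.$$
Each of their copies has $C(m)\le\min\{C(q),C(n)\}$. Since $n\le N$, length $q$ contributes at most $2n\eta(N)+(2+L)C(n)\le(4+L)C(n)$. There are $O(L)$ lengths. □

The lemma applies to $J=B$, because the longest cell is always launched.

### H.2 Completing the proof

Put $\theta=\max\{\theta_1,\theta_2\}$, and work on the event of Lemma H.1. By Azuma–Hoeffding and $C(n)\ge\sqrt n$, outside a further event of probability $K^2e^{-L}$, every interval $J\subseteq[1,K]$ satisfies
$$\operatorname{avg}_J(Y-f^\star)\le2L\eta(|J|).\tag{7}$$

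**Step 1: Show that a restart certifies drift.** We claim that a block $B$ ended by a test satisfies $\eta(|B|)\le\Gamma(B)$.

For Test 2, this follows from Lemma H.1 and $\theta_2\ge2c_*L^4$. Suppose instead that Test 1 fires at time $t$ on a cell $J$. Lemma H.1 gives $U_t\ge\min_Bf^\star-2\Gamma(B)$. With (7) and Lemma 3.1,
$$\theta_1\eta(|J|)\le\operatorname{avg}_JY-U_t\le2L\eta(|J|)+3\Gamma(B).$$
Since $\theta_1\ge2L+3$, we obtain $\Gamma(B)\ge\eta(|J|)\ge\eta(|B|)$.

**Step 2: Bound the overprediction.** Test 2 does not fire before the last episode of a block, so
$$\sum_{t\in B}(g_t-Y_t)\le\theta C(|B|)+1\le2\theta C(|B|).$$
An epoch $E$ has $O(L)$ blocks and therefore contributes $O(\theta LC(|E|))$.

If $E$ is ended by a test, Step 1 and monotonicity give $\eta(|E|)\le\Gamma(E)$. Proposition 3.2(a) then gives $C(|E|)\le\sum_{t\in E}\varepsilon_t$. The final epoch has $C(|E|)\le C(K)\le K\eta(W)\le\sum_{t=1}^K\varepsilon_t$. Hence
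$$\sum_{t=1}^K(g_t-Y_t)\lesssim\theta L\sum_{t=1}^K\varepsilon_t.\tag{8}$$

**Step 3: Count stale cells of length $W$.** Consider a block with $N>W$, and put $p=\eta(N)/\eta(W)$. Let $J=[u,u+W-1]$ be one of its cells of length $W$, other than the first, with $u\in B$. Call $J$ *stale* if
$$f_u^\star-U_{u-1}\ge2\theta\big(\eta(W)+\Gamma(J)\big).$$
If a stale cell is launched and played to its end, Lemmas H.1 and 3.1 give
$$\operatorname{avg}_JY\ge f_u^\star-3\Gamma(J)-c_*\big(L^4\eta(W)+\Gamma(J)\big)\ge U_{u-1}+\theta\eta(W).$$
Since $U$ is nonincreasing within the block, Test 1 fires. Thus the block never continues beyond a launched stale cell.

Given the kernel path, staleness is determined before the cell's coin is revealed. The probability that a block has $\lceil L/p\rceil$ stale cells and that the first $\lceil L/p\rceil$ all fail to launch is therefore at most $(1-p)^{L/p}\le e^{-L}$. Take a union bound over the $K$ possible starts of the block. Outside a further event of probability $Ke^{-L}$, every such block has at most $\lceil L/p\rceil$ stale cells.

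**Step 4: Bound the underprediction.** Every $t\in B$ satisfies $f_t^\star-g_t\le2\Gamma(B)$. If $N\le W$, this is at most $2\varepsilon_t$.

Now let $N>W$. Suppose $t$ lies in a cell of length $W$ whose successor $J$ begins at some $u\in B$ and is not stale. Then $g_t\ge U_{u-1}$ and $J\subseteq[t,t+2W]$, so
$$f_t^\star-g_t\le(f_t^\star-f_u^\star)+(f_u^\star-U_{u-1})\le(1+2\theta)\varepsilon_t.$$
The remaining cells are the last one played and the predecessors of stale cells. There are at most $1+\lceil L/p\rceil\le3L/p$ of them, and each costs at most $2W\Gamma(B)$. Therefore
$$\sum_{t\in B}(f_t^\star-g_t)\le3\theta\sum_{t\in B}\varepsilon_t+6L\,\frac{C(W)}{\eta(N)}\,\Gamma(B).\tag{9}$$

**Step 5: Average over the kernel path.** A block of planned length $N$ is preceded by $N-1$ episodes of its own epoch. So $N\le K$, and distinct blocks of planned length $N$ start at least $N$ episodes apart. At most one of them starts in each interval $(jN,(j+1)N]$, and that block lies inside $(jN,(j+2)N]$.

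Combining (8) and (9), with probability $1-O(K^{-2})$,
$$\sum_t(f_t^\star-Y_t)\lesssim\theta L\sum_t\varepsilon_t+L\sum_{\substack{W<N\le K\\ N\text{ a power of }2}}\frac{C(W)}{\eta(N)}\sum_{0\le j<K/N}\Gamma\big((jN,(j+2)N]\big).$$
Every interval on the right is deterministic. By Proposition 3.2(b), the first term has expectation $O(\theta L^2K\eta(W))$.

By Lemma 3.1, the sum over $j$ has expectation $O(L(K/N)H\sqrt{\nu N})$. Inequality (1) then shows that each of the $O(L)$ values of $N$ contributes $O(L^2K\eta(W))$. Hence (2) gives
$$\mathbb E[\mathrm{Reg}_K]\lesssim\theta L^2HK\eta(W).$$
Proposition 3.2(c) and the trivial bound $HK$ complete the proof of Theorem 5.1. □
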